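# The Number of Centering Equations Needed for Kojima–Shindoh–Hara Directions in the SDP and the Monotone SDLCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study search directions for the SDP (semidefinite program) and the monotone SDLCP (semidefinite linear complementarity problem) of order $n\ge2$ that are obtained by linearizing $m$ smooth equations of the manifold $XY=\mu I$ and combining them with iterate-dependent coefficients. The equations and coefficients are independent of the problem data, and the coefficients are continuous and nondegenerate at the manifold. We prove that $n^2$ equations are necessary and sufficient to obtain a direction of the Kojima–Shindoh–Hara family, such as the Nesterov–Todd direction, on every problem. Newton's method for a square system ($m=n(n+1)/2$) defined along the whole manifold misses the family by more than $0.22\,\delta^2$ in the worst case, as the proximity $\delta$ tends to zero. For orthogonally equivariant square systems the best constant is $1/\sqrt8$, attained by the Alizadeh–Haeberly–Overton direction. One extra equation makes the constant arbitrarily small.

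**Key words** Interior-Point Algorithm, Semidefinite Program, Search Direction, Newton Direction, Lower Bound

## 1. Introduction.

In linear programming, the primal-dual direction is the Newton direction of the fixed equations $x_iy_i=\mu$. The matrix equation $XY=\mu I$ has $n^2$ components, although the manifold it defines has codimension only $N=n(n+1)/2$. Two remedies are common (see [19]). The first replaces it by a system of $N$ equations. This gives the AHO direction [2] and the direction of [9]. The second keeps all $n^2$ equations and reduces their linearization in a way that depends on the iterate. This gives the HRVW/KSH/M direction [4, 6, 8], the NT direction [15], the MZ family [12] and the KSH family [6]. The KSH family uses $n(n-1)/2$ auxiliary variables for the reduction.

Shida, Shindoh and Kojima [16] described five kinds of directions as intersections of a monotone and an antitone affine subspace, and observed that the five antitone subspaces coincide when $XY=\mu I$. Their existence result for the AHO direction was complemented and strengthened in [11, 21]. The NT direction was placed in the KSH family in [5], and interpreted in [20] as a Newton step for an equation whose scaling is frozen at the current iterate. Polynomial bounds are known for the whole KSH family [10], and for long-step methods in the commutative class of the MZ family [12]. These results leave open whether the surplus equations are needed. A better description of the manifold might have an ordinary Newton direction that always lies in the KSH family. We know of no earlier lower bound on the number of equations.

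This paper determines that number. Let $\delta=\|X^{1/2}YX^{1/2}/\mu-I\|_F$. At feasible iterates with $\delta\le1/2$, all KSH directions lie within $\delta^3$ of the NT direction in the local norm. For the data-independent linearization schemes defined in Section 3, we obtain the following picture.

| Number of equations | Worst-case distance from the KSH family as $\delta\to0$ |
|---|---|
| $m=N$, defined along the whole manifold | more than $0.22\,\delta^2$ |
| the same, orthogonally equivariant | at least $(1/\sqrt8-o(1))\,\delta^2$, attained by AHO |
| $N<m<n^2$ | never $o(\delta^2)$, but can be made at most $\epsilon\delta^2$ for any $\epsilon>0$ |
| $m=n^2$ | can be zero |

Section 2 describes the KSH family as an operator ball and determines its intersection with the MZ family. Section 3 states and proves the main theorem (Theorem 3.1). Section 4 discusses its consequences and limits, and the geometric ideas borrowed in the proof.

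## 2. Basic Lemmas.

Let $n\ge2$. We write $\mathcal M$, $\mathcal S$, $\widetilde{\mathcal S}$ and $\mathcal S_{++}$ for the sets of all, symmetric, skew-symmetric and symmetric positive definite $n\times n$ real matrices. Put $A\bullet B=\mathrm{Tr}\,A^TB$ and $[A,B]=AB-BA$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the induced norm of an operator on matrices.

An affine subspace of $\mathcal S\times\mathcal S$ is *monotone* if $dX\bullet dY\ge0$ for every difference $(dX,dY)$ of two of its points. It is *strictly antitone* if $dX\bullet dY<0$ for every nonzero difference. Such a subspace is *maximal* exactly when its dimension is $N$. A maximal monotone affine subspace meets a strictly and maximal antitone one in exactly one point [16, Lemmas 2.1 and 2.3]. The same terms apply in $\widetilde{\mathcal S}\times\widetilde{\mathcal S}$, with $n(n-1)/2$ in place of $N$.

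A monotone SDLCP is specified by a maximal monotone affine subspace $\mathcal F$. A primal-dual pair of SDPs is the case where $\mathcal F$ is a translate of $\mathcal A^\perp\times\mathcal A$, with $\mathcal A$ the span of the constraint matrices. An iterate $z=(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$ is *feasible* if $z\in\mathcal F$. Fix the target $\mu>0$. After dividing $X$ and $Y$ by $\sqrt\mu$, we assume throughout that $\mu=1$, and put
$$\mathcal C=\{(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}:XY=I\}.$$

A search direction $d=(dX,dY)$ is the intersection of $\mathcal G=\mathcal F-z$ with a second affine subspace. We use the following ones, where $R(d)=XY-I+X\,dY+dX\,Y$.

- The *NT subspace* is given by $W^{-1}dX\,W^{-1}+dY=X^{-1}-Y$. Here $W\in\mathcal S_{++}$ is the solution of $WYW=X$, a smooth function of $z$.
- A *KSH subspace* consists of the $d$ with $R(d)+X\widetilde{dY}+\widetilde{dX}\,Y=O$ for some $(\widetilde{dX},\widetilde{dY})\in\widetilde{\mathcal F}$. Here $\widetilde{\mathcal F}$ is a given maximal monotone linear subspace of $\widetilde{\mathcal S}\times\widetilde{\mathcal S}$.
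- The *MZ subspace* of a nonsingular $P$ is given by $PR(d)P^{-1}+(PR(d)P^{-1})^T=O$. It is *commutative* if $PXYP^{-1}$ is symmetric. The choice $P=I$ gives the AHO direction.

We use the symmetric scaling of [15, 18]. A *frame* of $z$ is a pair $(g,V)$, with $g$ nonsingular and $V\in\mathcal S_{++}$, such that
$$X=gVg^T,\qquad Y=g^{-T}Vg^{-1}.$$
The possible $g$ are $W^{1/2}Q$ with $Q$ orthogonal, so $V$ can be taken diagonal. Put $\delta=\delta(z)=\|V^2-I\|$, and attach to $d$ the coordinates
$$a=g^{-1}dX\,g^{-T}+g^TdY\,g,\qquad b=g^{-1}dX\,g^{-T}-g^TdY\,g$$
(compare [7]). Then $4\,dX\bullet dY=\|a\|^2-\|b\|^2$. We also put
$$r=V^{-1}-V,\qquad e=a-r,\qquad \|d\|_z^2=(\|a\|^2+\|b\|^2)/2 .$$
A change of frame conjugates $V,a,b,r,e$ by one orthogonal matrix. The NT subspace is $\{e=O\}$.

For $V\in\mathcal S_{++}$, define operators on $\mathcal M$ by $L_VA=VA+AV$ and $T_VA=L_V^{-1}[V,A]$. If $V=\mathrm{diag}(v_i)$, then $T_V$ multiplies the $(i,j)$ entry by $(v_i-v_j)/(v_i+v_j)$. Hence $T_V$ is self-adjoint, has norm less than $1$, and maps $\mathcal S$ and $\widetilde{\mathcal S}$ into each other.

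Substitution gives, also for nonsymmetric $dX$ and $dY$,
$$2g^{-1}R(d)\,g=L_Ve-[V,b].\tag{1}$$
If a frame moves with velocity $(g(B+K),\dot V)$, where $B\in\mathcal S$ and $K\in\widetilde{\mathcal S}$, then the velocity of $z$ has coordinates
$$a=2\dot V+2[K,V],\qquad b=2L_VB.\tag{2}$$

**Lemma 2.1.**

(i) *Let $\mathcal L=\{e=e_0+\Lambda b\}$, where $e_0\in\mathcal S$ and $\Lambda$ is a linear operator on $\mathcal S$ with $\|\Lambda\|\le\lambda<1$. Then $\mathcal L$ is strictly and maximal antitone. In particular, the NT direction $d^{NT}$ exists uniquely.*

(ii) *Every $d\in\mathcal G$ satisfies $\|d-d^{NT}\|_z\le\|e\|$, with equality for an SDP.*

(iii) *If $z$ is feasible and $e_0=O$, the point of $\mathcal G\cap\mathcal L$ satisfies $\|e\|\le\lambda\|r\|/(1-\lambda)$.*

(iv) *If $\|a\|=\|b\|$, then $d\in\mathcal G$ for some SDP with one equality constraint for which $z$ is feasible.*

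*Proof:* Differences of points of $\mathcal L$ satisfy $\|\Delta a\|\le\lambda\|\Delta b\|$, and $\dim\mathcal L=N$. This gives (i). Differences of points of $\mathcal G$ satisfy $\|\Delta b\|\le\|\Delta a\|$, with equality for an SDP. This gives (ii). If $z$ is feasible, then $0\in\mathcal G$, so $\|e\|\le\lambda\|b\|\le\lambda\|a\|\le\lambda(\|r\|+\|e\|)$. This gives (iii). In (iv) we have $dX\bullet dY=0$. Take a line $\mathcal A$ through the origin with $dY\in\mathcal A$ and $dX\in\mathcal A^\perp$, and let $\mathcal F=z+\mathcal A^\perp\times\mathcal A$. ∎

**Lemma 2.2.**

(i) *The KSH subspaces are exactly the sets $\{e=T_VCT_Vb\}$, where $C$ is a linear operator on $\widetilde{\mathcal S}$ with $\|C\|\le1$.*

(ii) *An affine subspace of dimension $N$ is a KSH subspace if and only if it is contained in*
$$\mathcal K=\{d: e=T_Vw\ \text{ for some } w\in\widetilde{\mathcal S}\text{ with }\|w\|\le\|T_Vb\|\}.$$

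*Proof:* **Part (i).** Let $\tilde a,\tilde b$ be the coordinates of $(\widetilde{dX},\widetilde{dY})$. A linear subspace $\widetilde{\mathcal F}$ is monotone if and only if $\|\tilde b\|\le\|\tilde a\|$ on it. By counting dimensions, it is maximal monotone if and only if it equals $\{\tilde b=C\tilde a\}$ with $\|C\|\le1$. By (1), the KSH equation reads $e+\tilde a=T_V(b+\tilde b)$. Its symmetric and skew-symmetric parts are $e=T_V\tilde b$ and $\tilde a=T_Vb$.

**Part (ii).** Necessity follows from (i). Conversely, let $\mathcal L\subset\mathcal K$ have dimension $N$. Since $\|e\|\le\|b\|$ on $\mathcal K$, no line in $\mathcal L$ has constant $b$, and $b=O$ forces $e=O$. Hence $\mathcal L=\{e=\Lambda b\}$ with $\Lambda$ linear. The least-norm solution $w(b)$ of $T_Vw=\Lambda b$ is linear in $b$ and satisfies $\|w(b)\|\le\|T_Vb\|$. As in [3], define $C(T_Vb)=w(b)$, and let $C$ vanish on the orthogonal complement of $T_V\mathcal S$. Now apply (i). ∎

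**Lemma 2.3.** *Let $P$ be nonsingular and $G=g^TP^TPg$.*

(i) *The MZ subspace of $P$ is $\{e=L_V^{-1}T_G[V,b]\}$. It is commutative if and only if $[G,V]=O$. In that case there is a frame with $V=\mathrm{diag}(v_i)$ and $G=\mathrm{diag}(\gamma_i)$, and the subspace is given by*
$$e_{ij}=\frac{\gamma_i-\gamma_j}{\gamma_i+\gamma_j}\cdot\frac{v_i-v_j}{v_i+v_j}\,b_{ij}.\tag{3}$$

(ii) *Every point of a KSH subspace or of a commutative MZ subspace satisfies*
$$U\bullet e=0\ \text{ for all }U\in\mathcal S\text{ with }[U,V]=O,\qquad\text{and}\qquad e=O\ \text{ if }[V,b]=O.\tag{4}$$

(iii) *An MZ subspace is a KSH subspace if and only if it is commutative and $|\log(\gamma_i/\gamma_j)|\le|\log(v_i/v_j)|$ whenever $v_i\ne v_j$.*

*Proof:* With $\hat R=g^{-1}R(d)g$, the MZ equation is $G\hat R+\hat R^TG=O$. By (1) this is $L_GL_Ve=[G,[V,b]]$. Since $XY=gV^2g^{-1}$, the matrix $PXYP^{-1}$ is symmetric if and only if $G$ commutes with $V^2$, that is, with $V$. This proves (i). Assertion (ii) is read off from (3) and Lemma 2.2 (i) in a frame where $V$ is diagonal.

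For (iii), suppose that the MZ subspace is a KSH subspace, and put $K=T_GV\in\widetilde{\mathcal S}$. By (4), every $b\in\mathcal S$ satisfies
$$0=2V^2\bullet e=V\bullet L_Ve=K\bullet[V,b]=[V,K]\bullet b .$$
As $[V,K]$ is symmetric, it vanishes. Hence $V-K$ is normal. The definition of $K$ gives $G(V-K)=(V-K)^TG$, so $V-K$ has real eigenvalues. A real normal matrix with real eigenvalues is symmetric. Thus $K=O$ and $[G,V]=O$.

Finally, the subspace (3) lies in $\mathcal K$ if and only if $|\gamma_i-\gamma_j|/(\gamma_i+\gamma_j)\le|v_i-v_j|/(v_i+v_j)$ whenever $v_i\ne v_j$. This is the stated condition. ∎

**Corollary 2.4.** *Let $z$ be feasible and $\delta\le1/2$. Every KSH direction satisfies $\|d-d^{NT}\|_z\le\delta^3$. Every MZ direction satisfies $\|d-d^{NT}\|_z\le(1+O(\delta))\,\delta^2/\sqrt8$, with an absolute constant in $O(\delta)$.*

*Proof:* The extreme eigenvalues of $V$ satisfy $v_{\min}^2\ge1-\delta$ and $v_{\max}^2-v_{\min}^2\le\sqrt2\,\delta$. Hence
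$$\|r\|\le\frac{\delta}{\sqrt{1-\delta}},\qquad \eta:=\frac{v_{\max}-v_{\min}}{2v_{\min}}\le\frac{\delta}{\sqrt8\,(1-\delta)} .$$
For a KSH subspace, apply Lemma 2.1 with $\lambda=\eta^2\le\delta^2/2$. The resulting bound is at most $(4\sqrt2/7)\delta^3$. For an MZ subspace we may take $\lambda=\eta$, because $\|T_G\|\le1$ (a form of an estimate used in [8]). ∎

## 3. Main Results.

A *linearization scheme with $m$ equations* consists of

- an open set $\mathcal U\subset\mathcal S_{++}\times\mathcal S_{++}$ that meets $\mathcal C$,
- a $C^3$ map $\Theta:\mathcal U\to\mathbb R^m$ that vanishes on $\mathcal C\cap\mathcal U$, and
- linear maps $\Pi(z):\mathbb R^m\to\mathcal S$ for $z\in\mathcal U$.

At every $z_0\in\mathcal C\cap\mathcal U$ we require that $\Pi$ be continuous and that $\Pi(z_0)\Theta'(z_0)$ be onto. Thus $m\ge N$. The *direction of the scheme* is the intersection of $\mathcal G$ with
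$$\mathcal L(z)=\{d:\ \Pi(z)\,(\Theta(z)+\Theta'(z)d)=O\}.\tag{5}$$
As in [16], this subspace does not depend on $\mathcal F$. Since $\mu$ was fixed, it may depend on $\mu$ in any way.

If $m=N$, then $\Pi(z)$ is invertible near $\mathcal C$, and (5) is the Newton equation of $\Theta$. We then identify $\mathbb R^N$ with $\mathcal S$, and call $\Theta$ *orthogonally equivariant* if $\Theta(QXQ^T,QYQ^T)=Q\,\Theta(X,Y)\,Q^T$ for all orthogonal $Q$. Examples are $XY+YX-2I$, $X^{1/2}YX^{1/2}-I$ and $Y-X^{-1}$.

Write $\Psi(g,V)=\Theta(gVg^T,g^{-T}Vg^{-1})$, and let $\Psi_V$ be its derivative in $V$. For a function $f$ of $g$ and $A\in\mathcal M$, let $\partial_Af(g)$ be the derivative of $f(g\exp tA)$ at $t=0$. By (2),
$$\Theta'(z)d=\partial_{\hat b}\Psi(g,V)+\tfrac12\Psi_V(g,V)\,a,\qquad \hat b=\tfrac12L_V^{-1}b.\tag{6}$$
The first term vanishes when $V=I$, so $\Pi\Psi_V$ is invertible on $\mathcal C\cap\mathcal U$. Consequently, as $z\to z_0\in\mathcal C\cap\mathcal U$, the subspace $\mathcal L(z)$ has the form in Lemma 2.1 (i) with $\Lambda\to0$. Hence the direction $d$ exists uniquely for every $\mathcal F$ when $z$ is near $z_0$.

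Define the *defect* of the scheme by
$$\rho(z_0)=\limsup_{z\to z_0,\ z\notin\mathcal C}\ \sup_{\mathcal F\ni z}\ \inf_{d'}\frac{\|d-d'\|_z}{\delta(z)^2},\qquad \rho^*=\sup_{z_0\in\mathcal C\cap\mathcal U}\rho(z_0),$$
where $d'$ ranges over all KSH directions for $\mathcal F$ at $z$.

**Theorem 3.1.** *Let $n\ge2$ and $N=n(n+1)/2$.*

(i) *If a scheme has $m<n^2$ equations, then $\rho>0$ on a dense subset of $\mathcal C\cap\mathcal U$. Moreover, every neighborhood of a point of $\mathcal C\cap\mathcal U$ contains a feasible iterate of some SDP at which the direction of the scheme is neither a KSH direction nor a commutative MZ direction.*

(ii) *Choose a KSH subspace at each $z$ in any way. These subspaces are the $\mathcal L(z)$ of a scheme with the $n^2$ equations $\Theta=XY-I$.*

(iii) *For every $\epsilon\in(0,1]$ there is a $C^\infty$ scheme on $\mathcal S_{++}\times\mathcal S_{++}$ with $N+1$ equations and $\Theta^{-1}(0)=\mathcal C$, whose direction exists uniquely and satisfies $\|d-d^{NT}\|_z\le\epsilon\delta^2$ whenever $z$ is feasible and $\delta\le1/2$.*

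(iv) *If $m=N$ and $\mathcal C\subset\mathcal U$, then $\rho^*\ge\frac18\sqrt{\sqrt{17}-1}>0.22$.*

(v) *If $m=N$, $\mathcal C\subset\mathcal U$ and $\Theta$ is orthogonally equivariant, then $\rho^*\ge1/\sqrt8$. Equality holds for the AHO system $\Theta=XY+YX-2I$.*

**Remark 3.2.** The lower bounds use only SDPs with one equality constraint and strictly feasible iterates. They allow the KSH direction to be chosen after the problem and the iterate are known.

Let $z_g\in\mathcal C$ be the point with frame $(g,I)$. For $z_g\in\mathcal U$ and $A\in\mathcal M$, put
$$M(g)=\Psi_V(g,I),\qquad \omega_g(A)=\big(\Pi(z_g)M(g)\big)^{-1}\,\Pi(z_g)\,\partial_AM(g).$$
The map $M(g):\mathcal S\to\mathbb R^m$ is $C^2$ in $g$, and $\omega_g(A)$ is an operator on $\mathcal S$ that is linear in $A$. For orthogonal $Q$ we have $\Psi(gQ,V)=\Psi(g,QVQ^T)$. Therefore
$$M(gQ)Z=M(g)(QZQ^T),\qquad \omega_g(K)Z=[K,Z]\quad(K\in\widetilde{\mathcal S},\ Z\in\mathcal S).\tag{7}$$
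The next lemma links the values of $\omega_g$ on symmetric matrices to the defect.

**Lemma 3.3.** *Let $z_g\in\mathcal U$, let $B,Z\in\mathcal S$ have norm one, and let $z(t)$ have the frame $(g,I+tZ)$. For small $t>0$ there are two SDPs with one equality constraint, for which $z(t)$ is feasible, such that the directions $d^\pm$ of the scheme satisfy*
$$b^\pm\in\mathbb RB,\qquad e^--e^+=2t^2\,\omega_g(B)Z+o(t^2).$$
*Consequently $\rho(z_g)\ge\|\omega_g(B)Z\|/4$.*

*Proof:* At $V=I+tZ$ we have
$$\Psi=tMZ+O(t^2),\qquad \partial_A\Psi=t(\partial_AM)Z+O(t^2\|A\|),\qquad \Psi_V=M+O(t).$$
Also $\hat b=b/4+O(t\|b\|)$ and $\Pi(z(t))=\Pi(z_g)+o(1)$. By (5) and (6), $\mathcal L(z(t))=\{a=a_t+\Lambda_tb\}$, where
$$a_t=-2tZ+o(t),\qquad \Lambda_tb=-\tfrac t2\,\omega_g(b)Z+o(t)\|b\| .$$
By the intermediate value theorem there are $\beta^\pm\ge0$ with $\|a_t\pm\beta^\pm\Lambda_tB\|=\beta^\pm$. They satisfy $\beta^\pm=2t+o(t)$. Let $d^\pm\in\mathcal L(z(t))$ have $b^\pm=\pm\beta^\pm B$. Lemma 2.1 (iv) supplies the two SDPs, and
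$$e^--e^+=-(\beta^++\beta^-)\Lambda_tB=2t^2\omega_g(B)Z+o(t^2).$$
By Lemma 2.1 (ii) and Corollary 2.4, the distance of $d^\pm$ from the KSH directions of its SDP is at least $\|e^\pm\|-\delta^3$. Since $\delta=2t+o(t)$, the last assertion follows. ∎

*Proof of Theorem 3.1:* **Part (i).** Suppose that one of the two assertions fails. We first show that
$$\omega_g(B)=0\quad\text{for all }B\in\mathcal S\text{ and all }g\text{ in some nonempty open set.}\tag{8}$$
If $\rho$ vanishes on a nonempty relatively open subset of $\mathcal C\cap\mathcal U$, this is immediate from Lemma 3.3.

Otherwise there is an open neighborhood of a point of $\mathcal C\cap\mathcal U$ in which the direction satisfies (4) at every feasible iterate of every SDP. Let $z_g$ lie in it, and put $f(B,Z,U)=U\bullet\omega_g(B)Z$ on $\mathcal S^3$. By (4) and Lemma 3.3, $f$ vanishes if $[Z,U]=O$ or $[B,Z]=O$. In particular $f$ is alternating, so it vanishes whenever any two of its arguments commute.

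Take $x,w\in\mathbb R^n$ that are neither parallel nor orthogonal. The quadratic form $y\mapsto f(xx^T,yy^T,ww^T)$ vanishes on the hyperplanes $x^\perp$ and $w^\perp$. Hence it is a multiple of $(x^Ty)(w^Ty)$. It also vanishes at $y=x$, so it is zero. By continuity this holds for all $x$ and $w$. Matrices of rank one span $\mathcal S$, so $f=0$. This proves (8).

We now derive $m\ge n^2$ from (8). Fix $Z\in\mathcal S$ with distinct eigenvalues, and put
$$\sigma(g)=M(g)Z,\qquad \mathcal N_g=\{A\in\mathcal M:\partial_A\sigma(g)=0\}.$$
If $B+K\in\mathcal N_g$ with $B\in\mathcal S$ and $K\in\widetilde{\mathcal S}$, then (7) and (8) give $[K,Z]=O$, hence $K=O$. Thus $\mathcal N_g\subset\mathcal S$.

Pass to a smaller open set on which $\sigma'$ has constant rank. There any two elements of $\mathcal N_g$ extend locally to $C^1$ fields $B_1(\cdot),B_2(\cdot)$ with values in these kernels. The vector fields $gB_1(g)$ and $gB_2(g)$ annihilate $\sigma$, and hence so does their Lie bracket. This means that
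$$\partial_{B_1}B_2-\partial_{B_2}B_1+[B_1,B_2]\in\mathcal N_g\subset\mathcal S .$$
The first two terms are symmetric and the third is skew-symmetric, so $[B_1,B_2]=O$. Therefore $\mathcal N_g$ consists of commuting symmetric matrices, and $\dim\mathcal N_g\le n$.

By (8), the linear map $B\mapsto\partial_B\sigma(g)$ sends $\mathcal S$ into $\ker\Pi(z_g)$, which has dimension $m-N$. The kernel of this map is $\mathcal N_g$. Hence $m-N\ge N-n$, that is, $m\ge n^2$.

**Part (ii).** Use the frame with $g=W^{1/2}$, and let $C=C(z)$ represent the chosen subspace as in Lemma 2.2. For $A\in\mathcal M$ write $\hat A=g^{-1}Ag$, and define
$$\Pi(z)A=AW+WA^T-g\,\big[V,\ CL_V^{-1}(\hat A^T-\hat A)\big]\,g^T .$$
Since $\|C\|\le1$, the last term tends to zero as $z$ approaches a point of $\mathcal C$. So $\Pi$ is continuous at these points. By (1),
$$\Pi(z)R(d)=g\,\big(L_V(e-T_VCT_Vb)\big)\,g^T .$$
Thus $\mathcal L(z)$ is the chosen subspace. On $\mathcal C$ the right side is $2gag^T$, so $\Pi\Theta'$ is onto.

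**Part (iii).** We use the pair $(W,V)$, with $g=W^{1/2}$, as smooth coordinates on $\mathcal S_{++}\times\mathcal S_{++}$. Identify $\mathcal S$ isometrically with $\mathbb R^N$. A velocity $\dot W$ determines $g^{-1}\dot g=B+K$ with $B\in\mathcal S$ and $K\in\widetilde{\mathcal S}$, and $\dot W=2gBg$. The rule $\Gamma(\dot W)=[K,\cdot\,]$ defines a smooth one-form $\Gamma$ on $\mathcal S_{++}$ whose values are operators on $\mathbb R^N$. For any such form $\alpha$, put
$$|\alpha|=\sup\{\|\alpha_W(2gBg)\|:\ W\in\mathcal S_{++},\ B\in\mathcal S,\ \|B\|=1\}.$$

For a smooth map $\Phi:\mathcal S_{++}\to GL(N+1)$, let $\alpha(\Phi)$ be the upper left $N\times N$ block of $\Phi^{-1}\mathrm d\Phi$. We construct $\Phi$ with
$$|\alpha(\Phi)-\Gamma|\le\epsilon\tag{9}$$
by adding rapid oscillations one at a time, following the idea of Nash [14].

Expand $\Gamma$ in entries and coordinates, and multiply by a locally finite smooth partition of unity $\sum\chi_k^2=1$ with compact supports. This gives
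$$\Gamma=-\tfrac12\sum_{\nu\ge1}u_\nu v_\nu^T\,\mathrm d\varphi_\nu .$$
Here each $\varphi_\nu$ is a coordinate of $W$, and the smooth maps $u_\nu,v_\nu:\mathcal S_{++}\to\mathbb R^N$ have compact supports that form a locally finite family. Let $\Phi_0=I$ and $\Phi_\nu=\Phi_{\nu-1}\exp\Xi$, where
$$\Xi=\begin{pmatrix}O&x\\ y^T&0\end{pmatrix},\qquad x=\lambda^{-1/2}\cos(\lambda\varphi_\nu)\,u_\nu,\qquad y=\lambda^{-1/2}\sin(\lambda\varphi_\nu)\,v_\nu .$$
Keep $\Phi_{\nu-1}$ fixed and let $\lambda\to\infty$. Then $\Xi=O(\lambda^{-1/2})$ and $\mathrm d\Xi=O(\lambda^{1/2})$, so
$$\Phi_\nu^{-1}\mathrm d\Phi_\nu=\Phi_{\nu-1}^{-1}\mathrm d\Phi_{\nu-1}+\mathrm d\Xi-\tfrac12[\Xi,\mathrm d\Xi]+O(\lambda^{-1/2}).$$
The error is uniform and vanishes outside a fixed compact set. The upper left block of $\mathrm d\Xi$ is zero, and that of $[\Xi,\mathrm d\Xi]$ is
$$x\,\mathrm dy^T-\mathrm dx\,y^T=u_\nu v_\nu^T\,\mathrm d\varphi_\nu+O(\lambda^{-1}).$$
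We can therefore choose $\lambda=\lambda_\nu$ so that
$$\big|\alpha(\Phi_\nu)-\alpha(\Phi_{\nu-1})+\tfrac12u_\nu v_\nu^T\mathrm d\varphi_\nu\big|\le2^{-\nu}\epsilon .$$
On each compact set the sequence $\Phi_\nu$ is eventually constant. Its limit $\Phi$ is smooth and satisfies (9).

Let $M_0(W)$ consist of the first $N$ columns of $\Phi(W)$, and let $\Pi(z)$ consist of the first $N$ rows of $\Phi(W)^{-1}$. Then $\Pi M_0=I$ and $\Pi\,\mathrm dM_0=\alpha(\Phi)$. Put
$$\Theta(z)=M_0(W)(V^2-I).$$
This map vanishes exactly on $\mathcal C$. If $d$ corresponds to the velocity $(\dot W,\dot V)$, then (2) and the identity $L_V[K,V]=[K,V^2-I]$ give
$$\begin{aligned}\Pi(\Theta+\Theta'd)&=V^2-I+L_V\dot V+\alpha(\Phi)(\dot W)(V^2-I)\\&=\tfrac12L_Ve+(\alpha(\Phi)-\Gamma)(\dot W)(V^2-I).\end{aligned}$$
On $\mathcal C$ this equals $a$, so we have a scheme. Since $\dot W=2gBg$ with $B=\frac12L_V^{-1}b$, we obtain $\mathcal L(z)=\{e=\Lambda b\}$ with $\|\Lambda\|\le\epsilon\delta/(4v_{\min}^2)$.

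For $\delta\le1/2$ we have $\|\Lambda\|\le\epsilon\delta/2\le1/4$ and $\|r\|\le\sqrt2\,\delta$. Lemma 2.1 now gives a unique direction, with $\|d-d^{NT}\|_z\le(2\sqrt2/3)\,\epsilon\delta^2$ when $z$ is feasible.

**Part (iv).** Here $\omega_g(A)=M(g)^{-1}\partial_AM(g)$ for every nonsingular $g$. From $\partial_A\partial_{A'}-\partial_{A'}\partial_A=\partial_{[A,A']}$ we get the Maurer–Cartan identity
$$\partial_A\omega(A')-\partial_{A'}\omega(A)+[\omega(A),\omega(A')]=\omega([A,A']).\tag{10}$$
In terms of the matrix units $E_{ij}$, let
$$H_1=E_{11}-E_{22},\qquad H_2=E_{12}+E_{21},\qquad K=E_{12}-E_{21}.$$
Then $[H_1,H_2+K]=2(H_2+K)$. By (7), $J=\omega_g(K)=[K,\cdot\,]$ does not depend on $g$. It is skew-adjoint, with $JH_1=-2H_2$ and $JH_2=2H_1$.

We may assume $\rho^*<\infty$. Put $c=4\sqrt2\,\rho^*$ and $\omega_i=\omega_g(H_i)$. Since $\|H_i\|=\sqrt2$, Lemma 3.3 gives
$$\|\omega_1\|\le c,\quad\|\omega_2\|\le c\qquad\text{for all }g.\tag{11}$$

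For an operator $\Omega$ on $\mathcal S$, let $\ell(\Omega)=(H_1\bullet\Omega H_2-H_2\bullet\Omega H_1)/4$. Then $|\ell(\Omega)|\le\|\Omega\|$. The properties of $J$ give $\ell(J)=2$ and $\ell([\Omega,J])=0$. Applying $\ell$ to (10) with $A=H_1$ and $A'=H_2+K$, we find
$$\partial_{H_1}\ell(\omega_2)-\partial_{H_2+K}\,\ell(\omega_1)=4+\ell\big((I-\omega_1)\omega_2\big)+\ell\big(\omega_2(I+\omega_1)\big).\tag{12}$$
Let $\omega_1^*$ be the adjoint of $\omega_1$. The cross terms cancel in the sum $\|(I-\omega_1^*)H_i\|^2+\|(I+\omega_1)H_i\|^2$, so this sum is at most $4(1+c^2)$. Hence the last two terms of (12) have total absolute value at most
$$\frac{\sqrt2\,c}{4}\sum_{i=1}^2\Big(\|(I-\omega_1^*)H_i\|+\|(I+\omega_1)H_i\|\Big)\le2c\sqrt{1+c^2}.$$

Restrict (12) to the surface $g=\exp(t(H_2+K))\exp(sH_1)$. On it $\partial_{H_1}=\partial/\partial s$ and $\partial_{H_2+K}=\exp(2s)\,\partial/\partial t$. By (11), the mean of the left side over $(s,t)\in[0,s_1]\times[0,t_1]$ is at most
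$$\frac{2c}{s_1}+\frac{2c\exp(2s_1)}{t_1}.$$
Letting $t_1\to\infty$ and then $s_1\to\infty$ yields $4\le2c\sqrt{1+c^2}$. Thus $c^2\ge(\sqrt{17}-1)/2$, which is the assertion.

**Part (v).** Keep the notation of Part (iv), and suppose that $c<2$. Equivariance gives
$$M(Qg)Z=Q\,(M(g)Z)\,Q^T\quad\text{for orthogonal }Q.\tag{13}$$
Let $g=\exp(sH_1)$ with $s\ge0$, and write $M_s=M(g)$. Since $\mathrm dM_s/\mathrm ds=M_s\omega_1$, Gronwall's inequality and (11) show that both $\|M_s\|$ and $\|M_s^{-1}\|$ are $O(\exp(cs))$. Hence $J_s=M_s^{-1}JM_s$ satisfies
$$\|J_s^2\|=\|M_s^{-1}J^2M_s\|=O(\exp(2cs)).\tag{14}$$

Differentiate (13) along $Q=\exp(tK)$ at $t=0$. As $g^{-1}Kg=\cosh(2s)K-\sinh(2s)H_2$, we obtain
$$J_s=\omega_g(g^{-1}Kg)=\cosh(2s)\,J-\sinh(2s)\,\omega_2 .$$
It follows that
$$\|J_sH_i\|\ge(2-c)\sinh(2s)\,\|H_i\|\qquad(i=1,2).\tag{15}$$

Diagonal sign matrices commute with $g$. By (7) and (13), $M_s$ commutes with conjugation by each of them. It therefore preserves their joint eigenspaces, among which are the space of diagonal matrices and the line $\mathbb RH_2$. The operator $J$ maps diagonal matrices into $\mathbb RH_2$. Thus $J_sH_1\in\mathbb RH_2$, and two applications of (15) give
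$$\|J_s^2\|\ge(2-c)^2\sinh^2(2s).$$
For large $s$ this contradicts (14). Therefore $c\ge2$, that is, $\rho^*\ge1/\sqrt8$.

The Newton equation of $XY+YX-2I$ defines the MZ subspace with $P=I$. That subspace has dimension $N$ by Lemma 2.3, so this system is a scheme. Corollary 2.4 gives $\rho^*\le1/\sqrt8$ for it. ∎

## 4. Concluding Remarks on Theorem 3.1.

(A) Part (i) is also a lower bound on auxiliary variables. Let $\hat\Theta(z,u)=0$ be a smooth, data-independent system of $N+k$ equations with $u\in\mathbb R^k$. Suppose that at each point $(z,0)$ with $z\in\mathcal C$, the map $\hat\Theta$ vanishes, its derivative is onto, and $\hat\Theta_u$ is injective. Take a Newton step from $(z,0)$ and discard $du$. Locally this is a scheme with $\Theta=\hat\Theta(\cdot,0)$, where the kernel of $\Pi(z)$ is the range of $\hat\Theta_u(z,0)$. If the result is a KSH direction on every problem, then $k\ge n(n-1)/2$. This is exactly the dimension of $\widetilde{\mathcal F}$ in [6, 16], so no variable can be saved in that construction.

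(B) Independence of the data is essential. Fix $\mathcal F$ with a central point $z_0\in\mathcal F\cap\mathcal C$. The NT direction is a smooth vector field on $\mathcal F$ near $z_0$. By Corollary 2.4 it differs from the AHO Newton field by $O(\delta^2)$, so it vanishes at $z_0$ with derivative $-I$. Sternberg's linearization theorem [17] gives local coordinates $\Theta$ on $\mathcal F$ in which such a field is linear, that is, $\Theta'(z)d^{NT}=-\Theta(z)$. Thus the NT direction is locally a Newton direction for each single problem, although no one square system serves all problems.

(C) Lemma 2.3 identifies the iterates at which the AHO subspace is a KSH subspace. For $P=I$, commutativity means $XY=YX$. In a common eigenbasis, the eigenvalues of $X$ and $Y$ are then $x_i=\gamma_iv_i$ and $y_i=v_i/\gamma_i$. Hence the subspace $\mathcal L_5$ of [16] is one of the subspaces $\mathcal L_4$ if and only if
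$$XY=YX\qquad\text{and}\qquad(x_i-x_j)(y_i-y_j)\ge0\ \text{ whenever }x_iy_i\ne x_jy_j .$$

(D) The proofs were guided by differential geometry. The manifold $\mathcal C$ is the symmetric space $GL(n)/O(n)$. A scheme induces a connection on its normal bundle from the trivial bundle with fiber $\mathbb R^m$, as in the theory of universal connections [13]. All KSH directions give the same connection, whose curvature is the matrix commutator, and $\omega$ measures the deviation from it. A square system gives a flat connection. In linear programming the commutator vanishes, and the obstruction disappears. The commuting subspace in Part (i) parallels the use of the Gauss equation to bound the codimension of isometric embeddings [1]. The averaging in Part (iv) is a form of the linear isoperimetric inequality of the hyperbolic plane.

(E) Without equivariance, the best constant for square systems lies between $0.22$ and $1/\sqrt8<0.354$. We have not determined it. Theorem 3.1 compares directions and gives no lower bound on iteration counts. The scheme in Part (iii) oscillates rapidly and is not proposed for computation.
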